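# Mean Group Estimation without Sparsity in High-Dimensional Panel Data Models with Interactive Fixed Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** The common correlated effects (CCE) approach has a pooled and a mean group version. Rücker, Vogt, Linton and Walsh extended the pooled version to panels where the number of regressors $p$ exceeds the time series length $T$. We ask what becomes of the mean group version. Each of $n$ units has its own dense slope vector, which may be related in any way to the covariance matrix of its regressors. In a conditionally Gaussian model, we show that the minimax mean squared error for an average slope is of exact order $n^{-1}+(nT)^{-\omega}$. The exponent $\omega\in(0,1)$ is a ratio of two elliptic integrals and depends only on $p/T$ and on a bound for the condition numbers of the covariance matrices. Thus $\sqrt n$-consistent normal inference remains possible beyond $p=T$, up to a sharp boundary, and consistent estimation is possible if and only if $p/T=n^{o(1)}$. We construct an estimator that attains the rate.

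## 1 Introduction

Panels with more regressors than time periods are common in economics and finance. The asset pricing study of Rücker, Vogt, Linton and Walsh (2022), henceforth RVLW, has $p=90$ firm characteristics, $T=60$ months and $n=29$ firms. There is little reason to expect all firms to respond to these characteristics in the same way. We therefore consider the model
$$Y_{it}=\beta_i^\top X_{it}+\gamma_i^\top F_t+\varepsilon_{it}$$
with unit-specific slopes $\beta_i$, unobserved factors $F_t$ and loadings $\gamma_i$. The parameter of interest is a component $\mu_j$ of $\mu=\mathbb E[\beta_i]$.

For small $p$, the CCE mean group estimator of Pesaran (2006) removes the factors, runs least squares unit by unit and averages the results. For $p>T$, both the removal and the regressions fail. RVLW repair the removal step and combine it with a pooled lasso. In a footnote to their Section 2, they suggest that a sparse mean vector can still be estimated when the $\beta_i$ are not sparse.

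Pooling, however, weights each unit by the variability of its regressors. It misses $\mu$ when slopes and variability are related, which is a main reason for using mean group estimators. This leads to our question: *can the average of such slopes be estimated when $p>T$, and how accurately?*

One might expect a negative answer, since every unit's regression is underdetermined and units share neither slopes nor covariance matrices. We show instead that the minimax mean squared error is of order
$$\frac1n+\frac1{(nT)^{\omega}},\qquad 
\omega=\frac{\displaystyle\int_\rho^1\{x(x-\rho)(R^2-\rho x)\}^{-1/2}\,dx}{\displaystyle\int_\rho^R\{x(x-\rho)(R^2-\rho x)\}^{-1/2}\,dx}. \tag{1.1}$$
Here $R=\sqrt{p/T}$ and $\rho=1-1/\kappa$, where the idiosyncratic covariance matrices of the regressors have eigenvalues in $[1/\kappa,1]$. The upper and lower bounds agree up to constants, with no logarithmic gap. The exponent tends to $1$ as $p/T\downarrow1$ and is of order $1/\log(p/T)$ for large $p/T$.

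### Literature review

Mean group estimation goes back to Pesaran and Smith (1995). The analyses of correlated random coefficients by Chamberlain (1992) and Graham and Powell (2012) need at least as many periods as random slopes. Chernozhukov et al. (2026) average unit-level ridge regressions and correct for the ridge bias. Juodis and Weidner (2026) study variance weighting in factor-augmented regressions. Rücker, Vogt and Linton (2026) extend RVLW to additive models with common coefficients. Averages of debiased lasso estimators (Lee et al., 2017; Battey et al., 2018) allow for $p>T$ but require sparsity in each subsample.

The closest earlier work concerns a single regression with unknown design covariance. Kong and Valiant (2018) estimate the explained variance by combining unbiased moment estimators with a polynomial approximation of $1/x$, and we take this idea from them. Their variance bounds grow superexponentially in the degree and do not determine the rate when dimension and sample size are proportional. They and Verzelen and Gassiat (2018) also give impossibility results for polynomially larger dimensions. Chen, Liu and Mukherjee (2024) develop moment methods in the proportional regime. Related statistics appear as higher-order bias corrections in Robins et al. (2008) and Chetverikov et al. (2026), and as sums over self-avoiding paths in Hopkins and Steurer (2017).

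Exponents given by harmonic measure are classical in analytic continuation (see Trefethen, 2020), and Polyanskiy, Suresh and Wu (2017) use complex analysis to find sharp statistical exponents in a discrete problem. Our extremal function is of Chebyshev–Zolotarev type (Akhiezer, 1990). Our lower bound uses higher-order scores in the spirit of Bhattacharyya (1946). To our knowledge, the rate $(nT)^{-\omega}$ is new even for one unit and no factors.

### Structure of the paper

Sections 2 and 3 present the model and discuss identification. Section 4 constructs the estimator, Section 5 states the results and Section 6 concludes. All proofs are in the appendices.

### Notation

Matrices are printed in bold. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $s_k(\cdot)$ for the $k$-th largest singular value and $e_j$ for the $j$-th unit vector. Moreover, $(N)_h=N(N-1)\cdots(N-h+1)$ and $u\odot v=uv^\top+vu^\top$.

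## 2 Model framework

For $1\le i\le n$, we observe $Y_i\in\mathbb R^T$ and $\mathbf X_i\in\mathbb R^{T\times p}$ with
$$Y_i=\mathbf X_i\beta_i+\mathbf F\gamma_i+\varepsilon_i,\qquad \mathbf X_i=\mathbf F\boldsymbol\Gamma_i^\top+\mathbf Z_i. \tag{2.1}$$
The factor matrix $\mathbf F\in\mathbb R^{T\times K}$ is non-random and $K$ is unknown. Apart from the index on $\beta_i$, these are the equations of RVLW.

Each unit has a random *type* $\vartheta_i=(\beta_i,\boldsymbol\Sigma_i,\sigma_i^2,\gamma_i,\boldsymbol\Gamma_i)$. Given the type, the rows $Z_{it}$ of $\mathbf Z_i$ have covariance matrix $\boldsymbol\Sigma_i$ and the errors have variance $\sigma_i^2$. The dependence between the components of $\vartheta_i$ is unrestricted. Neither $\beta_i$ nor $\boldsymbol\Sigma_i^{-1}$ is assumed to be sparse.

## 3 Identification

We let the slopes depend on the regressors only through the type. Some restriction of this kind is needed. If $\beta_i$ could depend freely on the realized $\mathbf X_i$, we could add to it the projection of $e_j$ onto the null space of $\mathbf X_i$, which changes $\mu_j$ but not the data.

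Put $\mathbf B_i=\mathbf I-\boldsymbol\Sigma_i$, whose eigenvalues lie in $[0,\rho]$. Then
$$\beta_i=\sum_{k\ge0}m_{i,k},\qquad m_{i,k}=\mathbf B_i^k\boldsymbol\Sigma_i\beta_i. \tag{3.1}$$
The factor space is identified from $\mathbb E[\mathbf X_i]$. Once it is removed, $\mathbb E[m_{i,k}]$ is a moment of $k+1$ independent periods. Hence the distribution of the data determines $\mu$ up to an error of order $\rho^{T-K}$, for any $p$. The difficulty lies in the sampling error of the higher moments.

## 4 Estimation and inference

### 4.1 Breakdown of the mean group estimator in high dimensions

Let $\boldsymbol\Pi$ project onto the orthogonal complement of the columns of $\mathbf F$. If $p>T$, the matrix $\mathbf X_i^\top\boldsymbol\Pi\mathbf X_i$ is singular, so unit-level least squares fails even with known factors. Pooled regression on the projected data targets $(\mathbb E\boldsymbol\Sigma_i)^{-1}\mathbb E[\boldsymbol\Sigma_i\beta_i]$, which in general differs from $\mu$.

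### 4.2 Definition of the HD-MG estimator

Our high-dimensional mean group (HD-MG) estimator reweights estimates of the terms in (3.1). It uses the bounds $\kappa$ and $M$ of Section 5.1.

**Step 1: Approximation of the projection matrix.** Split the units into two halves. For unit $i$, let $\overline{\mathbf X}$ be the average regressor matrix of the other half. Following RVLW, let $\widehat K$ count the eigenvalues of $\overline{\mathbf X}^\top\overline{\mathbf X}/T$ that are at least $\tau=p/\log n$. Let $\widehat{\boldsymbol\Pi}$ project onto the orthogonal complement of the leading $\widehat K$ left singular vectors of $\overline{\mathbf X}$. Put $N=T-\widehat K$.

**Step 2: Estimation of the moments.** Let $L=\lceil\log(nT)/\log(p/T)\rceil$. Let $q_0,\dots,q_L$ be a uniformly distributed orthonormal system in the range of $\widehat{\boldsymbol\Pi}$, and write $x_l=\mathbf X_i^\top q_l$ and $y_l=Y_i^\top q_l$. For $0\le k\le L$, define
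$$\widehat m_{i,k}=\mathbb E_q\big[(\mathbf I-x_kx_k^\top)\cdots(\mathbf I-x_1x_1^\top)\,x_0y_0\big],$$
where $\mathbb E_q$ averages over the system with the data held fixed. If $N\le L$, put $\widehat m_{i,k}=0$.

These statistics are polynomials in $\mathbf S_i=\mathbf X_i^\top\widehat{\boldsymbol\Pi}\mathbf X_i$ and $v_i=\mathbf X_i^\top\widehat{\boldsymbol\Pi}Y_i$. For example,
$$\widehat m_{i,0}=\frac{v_i}N,\qquad \widehat m_{i,1}=\frac{v_i}{N}-\frac{N\mathbf S_iv_i-\operatorname{tr}(\mathbf S_i)v_i}{N(N-1)(N+2)}.$$

**Step 3: Choice of the weights.** On the closed upper half-plane, let
$$\varphi(z)=c_\varphi\int_\rho^z\frac{dw}{\sqrt{w(w-\rho)(1-\rho w/R^2)}}.$$
The root is positive on $(\rho,R^2/\rho)$, and $c_\varphi>0$ is chosen such that $\varphi(0)=\mathrm i\pi$. Write $\varphi_1=\varphi(1)$ and $\varphi_R=\varphi(R)$, so that $\omega=\varphi_1/\varphi_R$. Put
$$\chi_d(z)=\cosh(d\varphi(z)),\qquad d^*=\frac{\log(nT)}{2\varphi_R}.$$
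By Lemma A.1, $\chi_d$ extends analytically to $\{|z|\le R\}$ for every integer $d\ge0$. With $d=\lfloor d^*\rfloor$, define real weights $g_k$ by
$$g(z)=\frac{1-\chi_d(z)/\chi_d(1)}{1-z}=\sum_{k\ge0}g_kz^k.$$

**Step 4: Averaging.** Let $\widehat b_i=\sum_{k=0}^Lg_k\,e_j^\top\widehat m_{i,k}$. The HD-MG estimator $\widehat\mu_j$ is the mean of $\widehat b_1,\dots,\widehat b_n$, truncated to $[-2M,2M]$. We denote their sample variance by $\widehat s_j^{\,2}$.

### 4.3 Heuristic idea behind the estimator

The cross-sectional average of $e_j^\top\widehat m_{i,k}$ has sampling error of order $R^k/\sqrt{nT}$. The function
$$z\mapsto\frac1n\sum_{i=1}^n\sum_{k\ge0} e_j^\top m_{i,k}\,z^{-k-1}=\frac1n\sum_{i=1}^ne_j^\top(z\mathbf I-\mathbf B_i)^{-1}\boldsymbol\Sigma_i\beta_i$$
can therefore be estimated with accuracy about $(nT)^{-1/2}$ for $|z|>R$. We need its value at $z=1$, which lies in this region exactly when $p<T$.

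For $p>T$, we must continue the function into the disk, where it is analytic off $[0,\rho]$. Analytic continuation raises the error to a power, namely the probability that planar Brownian motion started at $1$ hits the circle $|z|=R$ before the segment $[0,\rho]$. This probability is $\omega$.

## 5 Theoretical results

### 5.1 Assumptions

Fix $\kappa>1$ and $M\ge1$. Let $\mathcal P$ be the class of models (2.1) with the following properties.

- **(M1)** The triples $(\vartheta_i,\mathbf Z_i,\varepsilon_i)$ are i.i.d. across $i$. Given $\vartheta_i$, the variables $Z_{it}\sim N(0,\boldsymbol\Sigma_i)$ and $\varepsilon_{it}\sim N(0,\sigma_i^2)$, $1\le t\le T$, are all independent.
- **(M2)** Almost surely, $\kappa^{-1}\mathbf I\preceq\boldsymbol\Sigma_i\preceq\mathbf I$, $\|\beta_i\|\le M$ and $M^{-1}\le\sigma_i^2\le M$.
- **(M3)** We have $\mathbf F^\top\mathbf F/T=\mathbf I_K$ and $s_K^2(\mathbb E\boldsymbol\Gamma_i)\ge p/M$. Almost surely, $\|\boldsymbol\Gamma_i\|^2\le Mp$ and $\|\gamma_i\|^2\le Mp$.

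The upper bound on $\boldsymbol\Sigma_i$ fixes the scale of the regressors. The first sentence of (M3) is the strong factor condition of RVLW. We let $n\to\infty$ and restrict the dimensions as follows.

- **(D1)** $p\ge c_0T$ for a constant $c_0>1$.
- **(D2)** $K$ is fixed, $\log^2n=O(T)$ and $\log T=O(\log n)$.

There is no upper bound on $p$, and $T$ may be much smaller or much larger than $n$.

### 5.2 Minimax convergence rate

**Theorem 5.1 (Minimax rate for the average slope).** *Assume (D1)–(D2) and let $\omega$ be given by (1.1). There are constants $0<c<C<\infty$ such that the following holds for all sufficiently large $n$ and all $j$.*

*(a) The HD-MG estimator satisfies*
$$\sup_{\mathcal P}\mathbb E(\widehat\mu_j-\mu_j)^2\le C\{n^{-1}+(nT)^{-\omega}\}.$$

*(b) Every estimator $\widetilde\mu_j$ satisfies*
$$\sup_{\mathcal P}\mathbb E(\widetilde\mu_j-\mu_j)^2\ge c\{n^{-1}+(nT)^{-\omega}\}.$$
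*This remains true if $\mathbf F$ is known, $\sigma_i^2=1$ and all components of $\mu$ other than $\mu_j$ are zero.*

By Lemma A.1(i), $\omega$ is of exact order $1/\log(p/T)$ under (D1). This gives two sharp boundaries.

**Corollary 5.1.** *Under (D1)–(D2), the minimax risk tends to zero if and only if $\log(p/T)=o(\log n)$. It is of order $1/n$ if and only if $n=O((nT)^\omega)$.*

**Remark 5.1.** The table shows rounded values of $\omega$. If $n$ and $T$ are proportional, the $\sqrt n$-rate is attainable exactly when $\omega\ge1/2$.

| | $p/T=1.1$ | $1.5$ | $2$ | $4$ | $10$ |
|---|---|---|---|---|---|
| $\kappa=2$ | 0.96 | 0.85 | 0.78 | 0.66 | 0.55 |
| $\kappa=4$ | 0.91 | 0.73 | 0.63 | 0.49 | 0.40 |
| $\kappa=10$ | 0.80 | 0.54 | 0.44 | 0.33 | 0.26 |

**Remark 5.2.** By part (b), sparsity of the mean vector does not help. With correlated slopes, the suggestion in the footnote of RVLW thus holds exactly for $p/T=n^{o(1)}$, and it fails for $p\ge nT$. Appendix B uses the growth conditions in (D2) only through $L^2=O(T)$ and $L=o(p)$. It therefore also rules out uniform consistency when $T$ is fixed and $p$ grows like a power of $n$.

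**Remark 5.3.** Without factors we may take $\widehat{\boldsymbol\Pi}=\mathbf I$. Steps 3–4 of Appendix A, with $\delta_n=0$, and Steps 1–4 of Appendix B then apply with $n=1$ and $T\to\infty$. Hence $T^{-\omega}$ is the minimax mean squared error, up to constants, for one coefficient of a dense Gaussian regression with $T$ observations, $p\ge c_0T$ regressors and unknown parameters satisfying (M2).

### 5.3 Limit distribution

**Theorem 5.2 (Asymptotic normality of the HD-MG estimator).** *Assume (D1)–(D2) and $n=o((nT)^\omega)$. Along any sequence of models in $\mathcal P$ with $\operatorname{Var}(\beta_{i,j})$ bounded away from zero,*
$$\widehat\mu_j=\frac1n\sum_{i=1}^n\beta_{i,j}+o_p(n^{-1/2})\qquad\text{and}\qquad\frac{\sqrt n(\widehat\mu_j-\mu_j)}{\widehat s_j}\xrightarrow{d}N(0,1).$$

In this range, the estimator is asymptotically as good as observing all individual slopes, and the usual mean group standard error is valid.

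## 6 Concluding remarks

Although unit-level least squares stops at $p=T$, the information about the average slope declines gradually beyond this point, at the rate (1.1).

Our proofs rely on conditional normality and serial independence, which keep the rotated observations independent after the factors are removed. We do not know how the exponent changes without these assumptions. We have not treated adaptation to unknown eigenvalue bounds, the window $p/T\to1$, or the numerical performance of the estimator.

# Technical Appendices

The positive constants $c$ and $C$ may change from line to line. They depend only on $\kappa$, $M$, $K$ and the constants in (D1)–(D2). We take $n$ sufficiently large and write
$$r_n=(nT)^{-\omega/2}=e^{-\varphi_1d^*},\qquad\delta_n=\frac p{nT}.$$
Note that $R^{-L}\le(nT)^{-1/2}$, $L\le C\log n$ and $L^2\le CT$.

## Appendix A: Proofs of Theorems 5.1(a) and 5.2

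### Step 1: Analysis of the weights

**Lemma A.1.** *For every integer $d\ge0$, the function $\chi_d$ extends analytically to a neighbourhood of $\{|z|\le R\}$ and is real on $[-R,R]$. Moreover:*

*(i) $c\le\varphi_1\le C$ and $c\log R\le\varphi_R-\varphi_1\le C\log R$.*

*(ii) $|\chi_d|\le1$ on $[0,\rho]$, and $\sinh(d\varphi_R)\le|\chi_d|\le\cosh(d\varphi_R)$ on $|z|=R$.*

*(iii) The zeros of $\chi_d$ in $\{|z|\le R\}$ are $d$ simple zeros $z_1,\dots,z_d\in(0,\rho)$, and $|\chi_d'(z_l)|\ge cd/\sqrt{z_l(\rho-z_l)}$.*

*(iv) For a constant $\eta_0\in(0,(1-\rho)/2]$, we have $|\chi_d|\le\chi_d(1)$ on $\mathcal N=\{z:\operatorname{dist}(z,[0,\rho])\le\eta_0\}$.*

*Proof.* By the Schwarz–Christoffel formula, $\varphi$ maps the upper half-plane conformally onto a rectangle. The points $0,\rho,R^2/\rho,\infty$ go to the corners $\mathrm i\pi,0,\ell,\ell+\mathrm i\pi$ for some $\ell>0$. The reflection $z\mapsto R^2/\bar z$ exchanges $0$ with $\infty$ and $\rho$ with $R^2/\rho$. It therefore corresponds to the reflection of the rectangle in its vertical midline. Hence $\operatorname{Re}\varphi=\ell/2=\varphi_R$ on $|z|=R$.

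On $(-\infty,R^2/\rho)$, either $\operatorname{Re}\varphi=0$ or $\operatorname{Im}\varphi\in\{0,\pi\}$. Thus $\chi_d$ is real there and extends by Schwarz reflection. Claim (ii) and the location of the zeros follow from
$$\sinh(\operatorname{Re}w)\le|\cosh w|\le\cosh(\operatorname{Re}w),$$
since $\varphi$ maps $[0,\rho]$ bijectively onto $\mathrm i[0,\pi]$ and $\operatorname{Re}\varphi>0$ elsewhere.

For $|z|\le R$, we have $1-\rho\le|1-\rho z/R^2|\le2$. Also $\sqrt{1-\rho}\le c_\varphi\le1$. Hence $|\varphi'(z)|$ lies between two constant multiples of $|z(z-\rho)|^{-1/2}$, uniformly in $R$. This gives (i). It also gives (iii), because $|\chi_d'(z_l)|=d|\varphi'(z_l)|$. Finally, integration along the shortest segment from $[0,\rho]$ yields $\operatorname{Re}\varphi(z)\le C\operatorname{dist}(z,[0,\rho])^{1/2}$. This is at most $\varphi_1$ on $\mathcal N$ for small $\eta_0$, which proves (iv). ∎

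Let $d=\lfloor d^*\rfloor$ and $\bar g(z)=\sum_{k\le L}g_kz^k$. On $|z|=R$, the lemma gives $|g|\le Ce^{d(\varphi_R-\varphi_1)}\le C\sqrt{nT}\,r_n$. By Parseval's identity,
$$\sum_{k\ge0}g_k^2R^{2k}\le CnTr_n^2. \tag{A.1}$$
Consequently, $|g-\bar g|\le C\sqrt{nT}\,r_nR^{-L}\le Cr_n$ on the unit disk. As $\chi_d(1)\ge c/r_n$, parts (ii) and (iv) imply
$$\sup_{x\in[0,\rho]}|(1-x)\bar g(x)-1|\le Cr_n,\qquad\sup_{\mathcal N}|\bar g|\le C. \tag{A.2}$$

If $p/T>\sqrt n$, then $r_n\ge c$ by part (i) and (D2), and Theorem 5.1(a) holds because $\widehat\mu_j$ is bounded. For the rest of this appendix, we may therefore assume that $\delta_n\le n^{-1/2}$.

### Step 2: Analysis of the projection matrix

**Proposition A.1.** *With probability at least $1-C/n$, we have $\widehat K=K$ and $\|\widehat{\boldsymbol\Pi}\mathbf F\|_F^2\le C/n$.*

*Proof.* Write $\overline{\mathbf X}=\mathbf F\overline{\boldsymbol\Gamma}^\top+\overline{\mathbf Z}$. Given the types, $\overline{\mathbf Z}$ has i.i.d. centred normal rows with covariance at most $(3/n)\mathbf I$. The norm of a standard normal $T\times p$ matrix exceeds $\sqrt T+\sqrt p+t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001). Moreover, $\mathbb E\|\overline{\boldsymbol\Gamma}-\mathbb E\boldsymbol\Gamma_i\|_F^2\le Cp/n$. So with probability at least $1-C/n$,
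$$\|\overline{\mathbf Z}\|^2\le Cp/n\qquad\text{and}\qquad s_K^2(\overline{\boldsymbol\Gamma})\ge cp.$$

On this event, Weyl's inequality gives $s_K^2(\overline{\mathbf X})/T\ge cp$ and $s_{K+1}(\overline{\mathbf X})\le\|\overline{\mathbf Z}\|$. Thus $\widehat K=K$, and
$$s_K(\overline{\boldsymbol\Gamma})\,\|\widehat{\boldsymbol\Pi}\mathbf F\|\le\|\widehat{\boldsymbol\Pi}\,\overline{\mathbf X}\|+\|\overline{\mathbf Z}\|\le2\|\overline{\mathbf Z}\|.\qquad∎$$

In Steps 3 and 4, we fix a unit $i$. We condition on its type and on the other half of the sample, and we assume that the event of Proposition A.1 occurs. We complete $q_0,\dots,q_L$ to a uniformly distributed orthonormal basis $\mathbf Q\in\mathbb R^{T\times N}$ of the range of $\widehat{\boldsymbol\Pi}$.

### Step 3: Analysis of the bias

**Proposition A.2.** $|\mathbb E\widehat b_i-\beta_{i,j}|\le C(r_n+\delta_n)$.

*Proof.* Let $f_l=\mathbf F^\top q_l$. Given $\mathbf Q$, the pairs $(x_l,y_l)$ are independent, with
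$$\mathbb E[x_lx_l^\top\mid\mathbf Q]=\boldsymbol\Sigma_i+\boldsymbol\Delta_l,\qquad\mathbb E[x_0y_0\mid\mathbf Q]=\boldsymbol\Sigma_i\beta_i+\Delta_0.$$
Here $\boldsymbol\Delta_l=\boldsymbol\Gamma_if_lf_l^\top\boldsymbol\Gamma_i^\top$ for $l\ge1$ and $\Delta_0=\boldsymbol\Gamma_if_0f_0^\top(\boldsymbol\Gamma_i^\top\beta_i+\gamma_i)$. The term with index $l$ has norm at most $Cp\|f_l\|^2$.

The $N$ variables $\|f_l\|^2$ are exchangeable and sum to $\|\widehat{\boldsymbol\Pi}\mathbf F\|_F^2$. By Maclaurin's inequality, a product of $h$ distinct ones has expectation at most $\{C/(nT)\}^h$.

Now multiply out
$$\mathbb E\widehat b_i=\sum_{k\le L}g_k\,\mathbb E\big[e_j^\top(\mathbf B_i-\boldsymbol\Delta_k)\cdots(\mathbf B_i-\boldsymbol\Delta_1)(\boldsymbol\Sigma_i\beta_i+\Delta_0)\big].$$
Let $\mathbf G=(z\mathbf I-\mathbf B_i)^{-1}$. By exchangeability, the terms with exactly $h$ of the matrices $\boldsymbol\Delta_l$ sum to
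$$\frac{(-1)^h}{2\pi\mathrm i}\oint\bar g(z)\,\mathbb E\big[e_j^\top\mathbf G\boldsymbol\Delta_h\mathbf G\cdots\boldsymbol\Delta_1\mathbf G(\boldsymbol\Sigma_i\beta_i+\Delta_0)\big]\,dz,$$
as one sees by expanding $\mathbf G$ in powers of $1/z$ on a large circle.

Move the contour to $\partial\mathcal N$, where $|\bar g|\le C$ and $\|\mathbf G\|\le1/\eta_0$. All terms other than $e_j^\top\bar g(\mathbf B_i)\boldsymbol\Sigma_i\beta_i$ then contribute at most $C\sum_{h\ge1}(C\delta_n)^h\le C\delta_n$. By (A.2), the remaining term differs from $\beta_{i,j}$ by at most $Cr_n$. ∎

### Step 4: Analysis of the variance

We need two lemmas. The first is used again in Appendix B, with periods and regressors interchanged.

**Lemma A.2.** *Let $\xi_1,\dots,\xi_N$ be independent $N(0,\mathbf I_D)$ vectors and $\mathbf H_t=\xi_t\xi_t^\top-\mathbf I$. For $1\le h\le N$, let*
$$P_h=\frac1{(N)_h}\sum_{t_1,\dots,t_h\ \mathrm{distinct}}\ \sum_{a_0,\dots,a_h=1}^D\Theta(a_0,\dots,a_h)\prod_{l=1}^h\mathbf H_{t_l}(a_{l-1},a_l),$$
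*where $|\Theta(a_0,\dots,a_h)|\le|u_{a_0}||w_{a_h}|$ for vectors $u,w\in\mathbb R^D$. Then*
$$\mathbb EP_h^2\le3\|u\|^2\|w\|^2\,\frac{(D+2h)^{h-1}}{(N)_h}.$$
*Such statistics are centred, and those of different orders $h$ are uncorrelated.*

*Proof.* The $\mathbf H_t$ are independent and centred, so two products are uncorrelated unless they involve the same set of indices $t$. This proves the last claim. Furthermore,
$$\mathbb E[\mathbf H_t(a,b)\mathbf H_t(a',b')]=1(a=a',b=b')+1(a=b',b=a')\ge0.$$
We may therefore take $u,w\ge0$ and replace $\Theta$ by $u_{a_0}w_{a_h}$. This gives
$$\mathbb EP_h^2\le\frac1{(N)_h}\sum_\pi\mathbb E\big[u^\top\mathbf H_1\cdots\mathbf H_hw\cdot u^\top\mathbf H_{\pi(1)}\cdots\mathbf H_{\pi(h)}w\big],$$
where $\pi$ runs over all permutations. Each expectation splits into $2^h$ terms, one for each choice of orientation of the factors in the second product.

The first product has $2h$ index slots. Matrix multiplication links $h-1$ pairs of them, and the other two carry $u$ and $w$. Add two points for the second copies of $u$ and $w$. Each oriented permutation defines a perfect matching of these $2h+2$ points through the multiplication pattern of the second product. Different oriented permutations give different matchings, since the order and orientations can be read off by starting at the second copy of $u$.

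The links and the matching together form closed loops and two open strands. The corresponding term is at most $D^{\#\text{loops}}\|u\|^2\|w\|^2$.

Let $J_m$ be the sum of $D^{\#\text{loops}}$ over all perfect matchings of $m$ linked pairs and four free points. A given linked point is matched either to its partner, which closes a loop, or to one of the $2m+2$ other points, in which case its pair can be contracted. Thus $J_m=(D+2m+2)J_{m-1}$ and $J_0=3$. Hence $J_{h-1}\le3(D+2h)^{h-1}$. ∎

**Lemma A.3.** *Let $\mathbf E$ have $N$ independent $N(0,\mathbf V)$ rows. Independently, let $\mathbf W$ be uniform on the $N\times K$ matrices with orthonormal columns, and let $\boldsymbol\zeta$ be a standard normal $N\times K$ matrix. Suppose that $\|\boldsymbol\Lambda^\top\mathbf V^{-1}\boldsymbol\Lambda\|\le1$ and that $N$ is large enough in terms of $K$. Then the density of $\mathbf E+\sqrt N\,\mathbf W\boldsymbol\Lambda^\top$ is at most $C$ times that of $\boldsymbol\Xi=\mathbf E+\boldsymbol\zeta\boldsymbol\Lambda^\top$.*

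*Proof.* The first law is that of $\boldsymbol\Xi$ given $\boldsymbol\zeta^\top\boldsymbol\zeta=N\mathbf I$. By Bayes' formula with continuous densities, the density ratio equals the conditional density of $\boldsymbol\zeta^\top\boldsymbol\zeta$ given $\boldsymbol\Xi$, divided by its unconditional density, both evaluated at $N\mathbf I$.

Given $\boldsymbol\Xi$, the rows of $\boldsymbol\zeta$ are independent normal with covariance $\mathbf J=(\mathbf I+\boldsymbol\Lambda^\top\mathbf V^{-1}\boldsymbol\Lambda)^{-1}\succeq\mathbf I/2$. After a rotation of $\mathbb R^N$, at most $K$ rows have a non-zero mean. So $\boldsymbol\zeta^\top\boldsymbol\zeta$ is a Wishart$(N-K,\mathbf J)$ matrix plus an independent matrix, and its density is bounded by the maximum of that Wishart density. By Stirling's formula, this maximum and the Wishart$(N,\mathbf I)$ density at $N\mathbf I$ are both of exact order $N^{-K(K+1)/4}$. ∎

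**Proposition A.3.** $\operatorname{Var}(\widehat b_i)\le Cnr_n^2$.

*Proof.* For a matrix with $N$ rows $(x_t^\top,y_t)$, define
$$\mathcal U=\sum_{k\le L}\frac{g_k}{(N)_{k+1}}\sum_{t_0,\dots,t_k\ \mathrm{distinct}}e_j^\top(\mathbf I-x_{t_k}x_{t_k}^\top)\cdots(\mathbf I-x_{t_1}x_{t_1}^\top)x_{t_0}y_{t_0}.$$
Then $\widehat b_i=\mathbb E_q\,\mathcal U(\mathbf Q^\top(\mathbf X_i,Y_i))$.

The argument of $\mathcal U$ has the first law of Lemma A.3. Here $\mathbf V$ is the covariance matrix of $(Z_{it},\beta_i^\top Z_{it}+\varepsilon_{it})$, and
$$\boldsymbol\Lambda=\begin{pmatrix}\boldsymbol\Gamma_i\\ \beta_i^\top\boldsymbol\Gamma_i+\gamma_i^\top\end{pmatrix}\Big(\frac{\mathbf F^\top\widehat{\boldsymbol\Pi}\mathbf F}N\Big)^{1/2}.$$
We have $\|\mathbf V^{-1}\|\le C$ and $\|\boldsymbol\Lambda\|^2\le C\delta_n$. By Jensen's inequality and Lemma A.3, $\operatorname{Var}(\widehat b_i)$ is at most $C$ times the variance of $\mathcal U$ under i.i.d. $N(0,\mathbf V+\boldsymbol\Lambda\boldsymbol\Lambda^\top)$ rows. We work under this law from now on.

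Pass to an eigenbasis of $\operatorname{Var}(x_t)$, in which $e_j$ becomes a unit vector $u$. The eigenvalues are $1-b_a$ with $-C\delta_n\le b_a\le\rho$. We can write $x_{t,a}=\sqrt{1-b_a}\,\xi_{t,a}$ and $y_t=w^\top\xi_t$, where $\xi_t\sim N(0,\mathbf I_{p+1})$ and $\|w\|\le C$. Then
$$(\mathbf I-x_tx_t^\top)(a,a')=b_a1(a=a')-\sqrt{(1-b_a)(1-b_{a'})}\,\mathbf H_t(a,a'),$$
$$x_{t,a}y_t=\sqrt{1-b_a}\,\{w_a+(\mathbf H_tw)_a\}.$$
Multiplying out gives $\mathcal U=\mathbb E\,\mathcal U+\sum_{h=1}^{L+1}P_h$, with $P_h$ as in Lemma A.2 and $D=p+1$.

The coefficients of $P_h$ involve only weights $g_k$ with $k\ge h-1$. They are sums over the numbers of non-random factors $b_a$ before, between and after the $h$ random factors. Put
$$g_m^*=\max_{m\le k\le L}|g_k|,\qquad\lambda_a=(1-b_a)\sum_{k\ge0}|b_a|^k\le1+C\delta_n,$$
and $\lambda_{p+1}=u_{p+1}=0$. Summing the geometric series yields
$$|\Theta(a_0,\dots,a_h)|\le\sqrt\kappa\,g^*_{h-1}\,|u_{a_0}|\,\lambda_{a_0}\cdots\lambda_{a_{h-1}}(1+\lambda_{a_h})\,|w_{a_h}|.$$
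The two summands in $1+\lambda_{a_h}$ correspond to taking the random or the non-random part of $x_ty_t$. Since $L\delta_n\le C$, the bound is at most $Cg^*_{h-1}|u_{a_0}||w_{a_h}|$.

As $L^2\le CT$, we have $(p+1+2h)^{h-1}/(N)_h\le CR^{2h-2}/T$ for $h\le L+1$. Lemma A.2, (D1) and (A.1) now give
$$\operatorname{Var}(\mathcal U)\le\frac CT\sum_{m\le L}(g_m^*)^2R^{2m}\le\frac CT\sum_{k\le L}g_k^2\sum_{m\le k}R^{2m}\le Cnr_n^2.\qquad∎$$

### Step 5: Averaging over units

Let $\mathcal E$ be the event that Proposition A.1 holds for both halves. Within one half, the $\widehat b_i$ are independent given the types and the other half. Applying Propositions A.2 and A.3 to each half gives
$$\mathbb E\Big[\Big\{\frac1n\sum_i(\widehat b_i-\beta_{i,j})\Big\}^21_{\mathcal E}\Big]\le C(r_n^2+\delta_n^2), \tag{A.3}$$
$$\mathbb E\Big[\frac1n\sum_i(\widehat b_i-\beta_{i,j})^2\,1_{\mathcal E}\Big]\le C(nr_n^2+\delta_n^2). \tag{A.4}$$
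The mean of the $\beta_{i,j}$ has variance at most $M^2/n$. Truncation does not increase the error, and it limits the contribution of $\mathcal E^c$ to $C/n$. Since $\delta_n^2\le1/n$, Theorem 5.1(a) follows from (A.3).

Under the conditions of Theorem 5.2, $nr_n^2\to0$. By (D2), this forces $\omega\ge c$. Hence $R$ is bounded by Lemma A.1(i), and $\delta_n=O(1/n)$. Now (A.3) gives the stated expansion, and the truncation is inactive with probability tending to one. By (A.4), $\widehat s_j^{\,2}-\operatorname{Var}(\beta_{i,j})\to0$ in probability. Lindeberg's theorem for the bounded variables $\beta_{i,j}$ completes the proof. ∎

## Appendix B: Proof of Theorem 5.1(b)

Let $j=1$. Fix an admissible $\mathbf F$ and a matrix $\boldsymbol\Gamma$ with $\boldsymbol\Gamma^\top\boldsymbol\Gamma=p\mathbf I_K$. Take $\boldsymbol\Gamma_i=\boldsymbol\Gamma$, $\gamma_i=-\boldsymbol\Gamma^\top\beta_i$ and $\sigma_i^2=1$. All slopes below satisfy $\|\beta_i\|\le1$, so (M3) holds. The data are then equivalent to $(Y_i,\mathbf Z_i)$ with $Y_i=\mathbf Z_i\beta_i+\varepsilon_i$.

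For the term $1/n$, let $\boldsymbol\Sigma_i=\mathbf I$ and $\beta_i\in\{0,e_1\}$, where $e_1$ has probability $1/2$ or $1/2+c/\sqrt n$. For small $c$, the two laws of $(\beta_1,\dots,\beta_n)$ have total variation distance at most $1/2$. The risk is therefore at least a constant multiple of $1/n$. It remains to prove the lower bound $cr_n^2$.

### Step 1: Construction of a signed measure with small moments

Let $d=\lceil d^*\rceil+d_0$ with a large constant integer $d_0$. Then $d\le CL$ by Lemma A.1(i). Let $z_l$ be the zeros of $\chi_d$, and put
$$\nu_l=\frac1{\chi_d'(z_l)},\qquad\nu^{(k)}=\sum_{l=1}^d\nu_lz_l^k=\frac1{2\pi\mathrm i}\oint_{|z|=R}\frac{z^k}{\chi_d(z)}\,dz.$$
The numbers $\nu^{(k)}R^{-k-1}$ are Fourier coefficients of $1/\chi_d$ on the circle. By Bessel's inequality and Lemma A.1(ii),
$$\sum_{k\ge0}(\nu^{(k)})^2R^{-2k-2}\le\sinh^{-2}(d\varphi_R)\le\frac C{nT}. \tag{B.1}$$
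The residue theorem also gives
$$\sum_{l=1}^d\frac{\nu_l}{1-z_l}=\frac1{\chi_d(1)}-\frac1{2\pi\mathrm i}\oint_{|z|=R}\frac{dz}{(z-1)\chi_d(z)}\ge e^{-d\varphi_1}-Ce^{-d\varphi_R}\ge cr_n. \tag{B.2}$$
The last inequality holds for large $d_0$, because $\varphi_R-\varphi_1\ge c$.

### Step 2: Construction of two models

For a small constant $\eta>0$, let
$$\alpha_l=\sqrt{\frac{z_l(\rho-z_l)}{2d}},\qquad\alpha_l'=\frac{\eta\nu_l}{\alpha_l}.$$
Lemma A.1(iii) gives $\|\alpha'\|\le C\eta$. Here and below, $c$ and $C$ do not depend on $\eta$.

For $\theta\in[0,\pi]$, we define a covariance matrix $\mathbf V_\theta$ with coordinates $0,\dots,p$, where coordinate $0$ is the response.

- Coordinate $0$ has variance $v_0$, specified below. Coordinate $1$ has variance $1-\rho/2$.
- Coordinates $2,\dots,2d+1$ form $d$ *hidden pairs*. Pair $l$ has covariance matrix $(1-z_l)\mathbf I_2$. Its covariance with coordinate $1$ is $\alpha_l(1,0)$, and its covariance with coordinate $0$ is $\alpha_l'(\cos\theta,\sin\theta)$.
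- The remaining $p'=p-2d-1$ *noise coordinates* have variance $1$.
- All other covariances are zero.

The regressor block $\boldsymbol\Sigma$ does not depend on $\theta$. We have $\sum_l\alpha_l^2/z_l\le\rho/2$ and $\sum_l\alpha_l^2/(\rho-z_l)\le\rho/2$. Taking Schur complements shows that $0\preceq\mathbf I-\boldsymbol\Sigma\preceq\rho\mathbf I$, as (M2) requires.

Let $\varsigma_\theta$ be the covariance vector of the regressors with the response, so that $\varsigma_\pi=-\varsigma_0$. Put $\beta^*=\boldsymbol\Sigma^{-1}\varsigma_0$ and $v_0=1+\varsigma_0^\top\beta^*$. For small $\eta$, we have $\|\beta^*\|\le1$ and $\mathbf V_\theta\succeq\mathbf I/(2\kappa)$. The matrices $\mathbf V_0$ and $\mathbf V_\pi$ describe regressions with slopes $\beta^*$ and $-\beta^*$ and error variance $1$.

The conditional variance of coordinate $1$ given the other regressors is at most $1$. The partial regression formula and (B.2) therefore give
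$$|\beta_1^*|\ge\sum_{l=1}^d\frac{\alpha_l\alpha_l'}{1-z_l}\ge c\eta r_n. \tag{B.3}$$

Let $\mathbf O_i$ be independent Haar distributed orthogonal transformations of coordinates $2,\dots,p$. Define $\mathbb P_\pm\in\mathcal P$ by
$$\boldsymbol\Sigma_i=\mathbf O_i\boldsymbol\Sigma\mathbf O_i^\top,\qquad\beta_i=\pm\mathbf O_i\beta^*.$$
Under $\mathbb P_\pm$, we have $\beta_{i,1}=\pm\beta_1^*$ for all $i$, and $\mu=\pm\beta_1^*e_1$.

### Step 3: Analysis of invariant statistics

Let $\boldsymbol\Xi$ have $T$ independent $N(0,\mathbf V_\theta)$ rows under $\mathbb E_\theta$. Call a function of $\boldsymbol\Xi$ *invariant* if orthogonal transformations of coordinates $2,\dots,p$ leave it unchanged.

**Proposition B.1.** *There is a statistic $S_\theta$ with $\mathbb E_\theta S_\theta=0$ and $\mathbb E_\theta S_\theta^2\le C\eta^2/n$ such that*
$$\frac d{d\theta}\mathbb E_\theta f=\mathbb E_\theta[fS_\theta]$$
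*for every bounded measurable invariant $f$.*

*Proof.* The idea is to use invariance to rewrite the derivative as a sum of higher derivatives along noise coordinates, and then to average over the choice of these coordinates.

*(i) An identity from invariance.* Let $\Phi(\mathbf V)$ be the expectation of $f$ under row covariance $\mathbf V$. This function is smooth on positive definite matrices, and we write $\Phi'(\mathbf V)[\cdot]$ for its derivative. Let $w$ be supported on the hidden pairs and let $k$ be a noise coordinate. The matrix $\mathbf A=we_k^\top-e_kw^\top$ generates rotations of coordinates $2,\dots,p$, so $\Phi'(\mathbf V)[\mathbf A\mathbf V-\mathbf V\mathbf A]=0$. Equivalently,
$$\Phi'(\mathbf V)[w\odot(\mathbf V-\mathbf I)e_k]=\Phi'(\mathbf V)[e_k\odot(\mathbf V-\mathbf I)w]. \tag{B.4}$$

Put $k_0=0$ and choose distinct noise coordinates $k_1,\dots,k_L$. For $0\le h\le L$, define
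$$\mathbf V(s)=\mathbf V_\theta+\sum_{l=1}^hs_l\,e_{k_{l-1}}\odot e_{k_l},\qquad\mathcal D_h(v)=\partial_{s_1}\cdots\partial_{s_h}\Phi'(\mathbf V(s))[e_{k_h}\odot v]\Big|_{s=0}.$$
For $h\ge1$, we have $(\mathbf V(s)-\mathbf I)e_{k_h}=s_he_{k_{h-1}}$ and $(\mathbf V(s)-\mathbf I)w=(\mathbf V_\theta-\mathbf I)w$. Insert $\mathbf V(s)$ and $k=k_h$ into (B.4), and differentiate once in each $s_l$ at $s=0$. This gives
$$\mathcal D_{h-1}(w)=\mathcal D_h\big((\mathbf V_\theta-\m\mathbf I)w\big). \tag{B.5}$$

Let $w_h$ be the vector whose $l$-th hidden pair is $(-z_l)^h\alpha_l'(-\sin\theta,\cos\theta)$ and whose other entries vanish. Then $d\mathbf V_\theta/d\theta=e_0\odot w_0$ and
$$(\mathbf V_\theta-\mathbf I)w_h=w_{h+1}+(-1)^{h+1}\eta\,\nu^{(h)}\sin\theta\;e_1.$$
There is no component along $e_0$, because $(-\sin\theta,\cos\theta)$ is orthogonal to $(\cos\theta,\sin\theta)$. Iterating (B.5) yields
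$$\frac d{d\theta}\mathbb E_\theta f=\mathcal D_0(w_0)=\eta\sin\theta\sum_{h=1}^L(-1)^h\nu^{(h-1)}\mathcal D_h(e_1)+\mathcal D_L(w_L). \tag{B.6}$$

*(ii) Representation of the derivatives.* By the heat equation, the derivative of the normal density of $\boldsymbol\Xi$ in the covariance direction $u\odot v$ is obtained by applying $\sum_t(u^\top\nabla_t)(v^\top\nabla_t)$, where $\nabla_t$ acts on row $t$.

Under $\mathbf V_\theta$, the noise columns $\xi_k\in\mathbb R^T$ are standard normal and independent of each other and of the remaining columns. Put $\mathbf H_k=\xi_k\xi_k^\top-\mathbf I_T$. For $h\ge1$ and $v$ vanishing on the noise coordinates, it follows that $\mathcal D_h(v)=\mathbb E_\theta[fS_h(v)]$, where
$$S_h(v)=U^\top\mathbf H_{k_1}\cdots\mathbf H_{k_h}W-(e_0^\top\mathbf V_\theta^{-1}v)\operatorname{tr}(\mathbf H_{k_1}\cdots\mathbf H_{k_h}),$$
$U=\boldsymbol\Xi\mathbf V_\theta^{-1}e_0$ and $W=\boldsymbol\Xi\mathbf V_\theta^{-1}v$.

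The vectors $U$ and $W$ are independent of the noise columns, and $\mathbb E_\theta\|U\|^2\|W\|^2\le CT^2\|v\|^2$. The second term of $S_h(v)$ is the conditional mean of the first given the noise columns.

*(iii) Averaging over noise coordinates.* Identity (B.6) holds for every choice of $k_1,\dots,k_L$. We may thus replace $S_h(v)$ by its average $\overline S_h(v)$ over all choices. Subtracting a conditional mean does not increase a second moment. So Lemma A.2, applied given $(U,W)$ with $D=T$ and $N=p'$, shows that
$$\mathbb E_\theta\overline S_h(v)^2\le CT^2\|v\|^2\frac{(T+2h)^{h-1}}{(p')_h}\le CT\|v\|^2R^{-2h}$$
for $h\le L$. The last step uses $d\le CL$ and $L^2\le CT$.

The $\overline S_h(v)$ are centred and uncorrelated for different $h$. Define
$$S_\theta=\eta\sin\theta\sum_{h=1}^L(-1)^h\nu^{(h-1)}\overline S_h(e_1)+\overline S_L(w_L).$$
Since $\|w_L\|\le C\eta$, inequality (B.1) gives
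$$\mathbb E_\theta S_\theta^2\le C\eta^2T\Big\{\sum_{h=1}^L(\nu^{(h-1)})^2R^{-2h}+R^{-2L}\Big\}\le\frac{C\eta^2}n.\qquad∎$$

### Step 4: Derivation of the lower bound

Take any test with values in $[0,1]$ based on all $n$ units. Average it over independent Haar transformations of coordinates $2,\dots,p$ in each unit, and call the result $f$. Let $\boldsymbol\Xi_1,\dots,\boldsymbol\Xi_n$ be independent copies of $\boldsymbol\Xi$. The expectations of the original test under $\mathbb P_+$ and $\mathbb P_-$ equal $\mathbb E_\theta f(\boldsymbol\Xi_1,\dots,\boldsymbol\Xi_n)$ at $\theta=0$ and $\theta=\pi$.

The function $f$ is invariant in each argument. The product rule, Proposition B.1 and the Cauchy–Schwarz inequality give
$$\Big|\frac d{d\theta}\mathbb E_\theta f\Big|=\Big|\mathbb E_\theta\Big[f\sum_{i=1}^nS_\theta(\boldsymbol\Xi_i)\Big]\Big|\le C\eta.$$
Integrating over $[0,\pi]$ shows that, for small $\eta$, the laws of the data under $\mathbb P_+$ and $\mathbb P_-$ have total variation distance at most $1/2$.

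Under one of the two models, any estimator therefore fails to have the sign of $\mu_1$ with probability at least $1/4$. Its mean squared error is then at least $(\beta_1^*)^2/4$, which by (B.3) is at least a constant multiple of $r_n^2=(nT)^{-\omega}$. ∎
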